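# Lower bounds for factorized binary polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *factorized binary polynomial optimization*, one maximizes a sum of $r$ products of linear functions over $s$ blocks of $n$ binary variables, where each product has at most one factor per block. Del Pia's algorithm solves this problem in time roughly $n^{r(s-1)}$. We study how far this exponent can be lowered. For all fixed $r,s\ge2$, we prove that the best exponent is at least $\kappa(r-1)(s-1)$, where the absolute constant $\kappa$ is positive unless Subset Sum has subexponential algorithms. When $r$ may grow, we also obtain the leading constant, conditionally. For any fixed $s\ge 2$, a running time of $2^{O(r)}n^{(1-\varepsilon)r(s-1)}$, up to polynomial factors, would improve exponentially on exhaustive search for Max-SAT with $N$ variables and $N^{1.49}$ clauses of arbitrary width. Neither result uses the recently refuted Exponential Time Hypothesis. Unconditionally, for fixed $r$ and $s$, the algorithm's list of candidate solutions has optimal worst-case size, up to a constant factor, among lists that do not depend on the first block. We also give conditional lower bounds for the quadratic case, and for rank-1 Boolean factorization of integer tensors given in factorized form.

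## 1 Introduction

Del Pia [5] introduced factorized binary polynomial optimization as a way to expose low-rank structure in a polynomial objective function. We work with the version in which every product involves every block:

$$
\max\ \sum_{i\in[r]}\prod_{j\in[s]}\langle c^{i,j},x^j\rangle
\qquad\text{s.t.}\quad x^j\in\{0,1\}^{n_j}\quad\forall j\in[s].
\tag{F-U}
$$

Lower bounds for Problem (F-U) also hold for the general problem, where a product may omit some blocks. We write $n:=\max_j n_j$, and we assume that the data are integers of at most $L$ bits.

The algorithm of [5] constructs $s-1$ nested hyperplane arrangements in dimension $r$. It is strongly polynomial for fixed $r$ and $s$, but its exponent is the *product* of these two parameters. Hardness in each parameter separately would leave room for a running time of $n^{O(r+s)}$. In this paper we ask whether the product is necessary, and with which constant.

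The *exponent* of a problem with size parameter $n$ is the infimum of the numbers $\alpha\ge1$ such that the problem can be solved in time $O(n^\alpha)\operatorname{poly}(L)$. We denote by $\operatorname{ex}(r,s)$ the exponent of Problem (F-U) with $r$ and $s$ fixed.

The Exponential Time Hypothesis and its strong form have been refuted (see [9, 12]), so we start from other problems. In *$K$-SUM* we are given $K$ lists of $M$ integers, and we ask for one entry from each list so that the total is zero. Let $\sigma(K)$ be its exponent with respect to $M$, and let

$$\kappa:=\inf_{K\ge1}\ \sigma(K)/K .$$

An instance of Subset Sum with $N$ numbers yields an instance of $K$-SUM with $M=2^{\lceil N/K\rceil}$. Hence $\kappa=0$ would solve Subset Sum in time $2^{\varepsilon N}\operatorname{poly}(L)$ for every $\varepsilon>0$. The best bounds we know of are $2^{N/2}$ [11] and, with randomization, $2^{0.49N}$ [13]. Our first result is the following.

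**Theorem 1.** *For all $r,s\ge2$,*

$$\kappa\,(r-1)(s-1)\ \le\ \operatorname{ex}(r,s)\ \le\ (r-1)(s-1)+1 .$$

*In particular, if $\kappa>0$, then $\operatorname{ex}(r,s)=\Theta(rs)$, with absolute constants.*

The upper bound is only a sharper count for the algorithm of [5]. The factor $\kappa$ cannot be replaced by $1$ for all $r$, because $\operatorname{ex}(2,s)\le\lceil s/2\rceil$ for $s\ge3$ (Proposition 1). Our second result shows that a constant-factor saving for all $r$ would have strong consequences.

**Theorem 2.** *Fix $s\ge2$, $\varepsilon\in(0,1)$, $C\ge1$, and $0<\alpha<1/(2C)$. Suppose that one algorithm solves Problem (F-U) with $s$ blocks, for all $r$, in time*

$$2^{O(r^C)}\,n^{(1-\varepsilon)r(s-1)}\operatorname{poly}(n,L).$$

*Then the following problems on $N$ binary variables can be solved in time $2^{(1-\varepsilon+o(1))N}$:*

1. *Max-SAT, and hence CNF-SAT, with $O(N^{1+\alpha})$ clauses of arbitrary width;*
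2. *maximizing a polynomial with $O(N^{1+\alpha})$ monomials of arbitrary degree and polynomially bounded integer coefficients.*

For $C=1$ this covers every $\alpha<1/2$. We know of no such algorithm for either problem, for any $\alpha>0$.

Our third result needs no assumption. On Problem (F-U), the algorithm of [5] lists at most $(2n^{r-1})^{s-1}$ candidates for $(x^2,\dots,x^s)$, and this list does not depend on the coefficients of the first block. One could hope to shorten the list, for instance by computing a convex hull after each block. In the worst case this saves only a factor depending on $r$ and $s$.

**Theorem 3.** *Let $r,s\ge2$ and $n\ge r-1$, and set $V:=\lfloor n/(r-1)\rfloor^{(r-1)(s-1)}$. There are vectors $c^{i,j}\in\mathbb Z^n$, for $i\in[r]$ and $2\le j\le s$, with the following properties.*

1. *The convex hull of the points $\big(\prod_{j=2}^s\langle c^{i,j},x^j\rangle\big)_{i\in[r]}$, over all binary $x^2,\dots,x^s$, has at least $V$ vertices.*
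2. *Suppose that a set of points $(x^2,\dots,x^s)$ contains, for every choice of the coefficients of the first block, a point that extends to an optimal solution. Then it has at least $V$ elements, even if $n_1=1$.*

The proofs rest on two constructions. The first shows that $k+1$ products suffice to force $s$ vectors in $\mathbb Z^k$, one from each block, to sum to zero. This leaves $k(s-1)$ degrees of freedom. The second stores almost $k\log_2 n$ bits in a block of $n$ variables, in such a way that low-degree polynomials in these bits become *affine* functions of the variables. Together they let Problem (F-U) search over almost $(r-1)(s-1)\log_2 n$ bits.

The applications in [5] inherit these bounds. In the *rank-1 Boolean tensor factorization problem*, we are given a tensor $A$ of order $s$ with sides at most $n$, and we minimize $\|A-x^1\otimes\cdots\otimes x^s\|^2$ over binary vectors.

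**Corollary 1.** *Let $r,s\ge2$. If $A$ is given as a sum of $r$ outer products of integer vectors, then the exponent of rank-1 Boolean tensor factorization lies between $\kappa(r-1)(s-1)$ and $r(s-1)+1$.*

The quadratic case studied in [5] is

$$
\max\ \sum_{j<j'}{x^j}^{\mathsf T}Q^{j,j'}x^{j'}+\sum_{j\in[s]}\langle c^j,x^j\rangle
\qquad\text{s.t.}\quad x^j\in\{0,1\}^{n_j}\quad\forall j\in[s].
\tag{Q}
$$

If every $Q^{j,j'}$ has rank at most $\rho$, then Theorem 2 of [5] gives the exponent $\rho\binom s2+O(1)$. If $\kappa>0$, the quadratic growth in $s$ is necessary, even for $\rho=1$.

**Theorem 4.** *Let $\rho\ge1$ and $s\ge2$. Suppose that each $Q^{j,j'}$ is given as a product of two integer matrices with inner dimension $\rho$. Then Problem (Q) has exponent at least $\kappa\rho\binom s2$.*

Section 2 contains the upper bounds, and Sections 3 and 4 contain the two constructions. Section 5 proves the results above and two further corollaries. One assumes only the Satisfiability Hypothesis, and the other concerns the leading constant for fixed $r$. In Section 6 we compare our results and techniques with earlier work. Logarithms are in base two, and running times account for the lengths of the numbers.

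## 2 Upper bounds

**Proposition 1.** *Let $r,s\ge2$. Problem (F-U) can be solved in time $2^sn^{(r-1)(s-1)}\operatorname{poly}(n,r,s,L)$. Moreover, $\operatorname{ex}(r,s)\le(r-1)(s-1)+1$, and $\operatorname{ex}(2,s)\le\lceil s/2\rceil$ for $s\ge3$.*

*Proof.* We follow [5]. If all blocks but the $j$-th are fixed, the objective function equals $\sum_t\big(\sum_i\lambda_ic^{i,j}_t\big)x^j_t$ for some $\lambda\in\mathbb R^r$. The nonzero linear forms $\sum_i\lambda_ic^{i,j}_t$ define a central arrangement with at most $2\sum_{i<r}\binom{n-1}{i}\le2n^{r-1}$ cells. For each cell, take the binary vector that selects the forms positive on it, and let $X_j$ be the set of these vectors. Every $\lambda$ lies in the closure of a cell, so $X_j$ always contains a best choice of $x^j$. By replacing the blocks one at a time, we find an optimal solution in $X_1\times\dots\times X_s$.

We enumerate $X_2\times\dots\times X_s$, and we optimize over $x^1$ for each element. The set $X_j$ can be built in time $|X_j|\operatorname{poly}(n,r,L)$, by inserting one hyperplane at a time and using linear programming. For fixed $r$ it can be built with $O(n^r)$ operations [7]. This gives the first two bounds.

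Now let $r=2$, and split the blocks into two halves. Each half yields $O(n^{\lceil s/2\rceil})$ vectors of partial products in the plane. We need the largest inner product between the two sets. It suffices to compute the convex hull of one set, and to perform a binary search on it for each vector of the other. ∎

## 3 From quadratic to factorized objective functions

From now on, all affine functions have integer coefficients. We use the following standard fact several times.

**Observation 1.** *Let $F_0,\dots,F_h$ be integer-valued functions on a finite set, bounded by $B$ in absolute value, and let $T\ge2B+2$. Then the maximizers of $\sum_iT^{h-i}F_i$ are the lexicographic maximizers of $(F_0,\dots,F_h)$.*

*Proof.* Compare two points. The first index $i$ at which their values differ contributes at least $T^{h-i}$ to the difference. The later indices contribute at most $2BT^{h-i}/(T-1)<T^{h-i}$. ∎

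For $j\in[s]$, let $u^j:\{0,1\}^{n_j}\to\mathbb Z^k$ and $q_j:\{0,1\}^{n_j}\to\mathbb Z$ be affine, where $k\ge1$ and $0\le n_j\le n$. We associate with them the quadratic function

$$
\Phi:=-\sum_jq_j-2\sum_{j<j'}\langle u^j,u^{j'}\rangle
=-\sum_j\big(q_j-\|u^j\|^2\big)-\Big\|\sum_ju^j\Big\|^2 .
\tag{1}
$$

As written, $\Phi$ consists of $k\binom s2+s$ products. The next result replaces them with $k+1$ products. Its proof is a variant of the border rank identity of Coppersmith and Winograd [2].

**Proposition 2.** *Let $\Psi:=\sum_{l\in[D]}\prod_{j\in[s]}p_{l,j}(x^j)$, where $D\ge0$ and the $p_{l,j}$ are affine. Let $\Lambda\ge1$ bound the absolute values of the coefficients of all $u^j,q_j,p_{l,j}$. There is an instance of Problem (F-U) with $r=k+1+D$ and one extra variable $x_0^j$ per block, such that:*

1. *in every optimal solution, all $x_0^j$ equal $1$ and the other variables maximize $\Phi+\Psi$;*
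2. *the coefficients have $O(s\log(r(n+1)\Lambda))$ bits;*
3. *the coefficients of block $j$ depend only on $u^j,q_j,p_{1,j},\dots,p_{D,j}$ and on $k,D,s,n,\Lambda$.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\mathbb Z^k$, and let $\mathbf 1$ be their sum. Set $\mu:=(k+1)^2(k+2)$ and

$$
w_0:=(k+1)^2,\quad g^0:=(k+2)\mathbf 1,\qquad
w_i:=-(k+2),\quad g^i:=(k+1)(\mathbf e_i+\mathbf 1)\quad\forall i\in[k].
$$

We have $\sum_{i\in[k]}(\mathbf e_i+\mathbf 1)=(k+1)\mathbf 1$ and $\sum_{i\in[k]}(\mathbf e_i+\mathbf 1)(\mathbf e_i+\mathbf 1)^{\mathsf T}=I+(k+2)\mathbf 1\mathbf 1^{\mathsf T}$. Therefore

$$
\sum_{i=0}^kw_i=1,\qquad\sum_{i=0}^kw_ig^i=0,\qquad\sum_{i=0}^kw_ig^i{g^i}^{\mathsf T}=-\mu I.
\tag{2}
$$

Make each affine function of block $j$ linear by multiplying its constant term by $x_0^j$. For an integer $T$, define

$$
F:=\sum_{i=0}^kw_i\prod_{j\in[s]}\Big(T^2x_0^j+2T\langle g^i,u^j\rangle-2\mu q_j\Big)+2\mu T^{2s-2}\,\Psi .
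$$

After moving the scalars into the first block, $F$ is the objective function of an instance of Problem (F-U) with $k+1+D$ products.

Expand $F=\sum_{h=0}^{2s}T^{2s-h}F_h$. The functions $F_h$ are integer-valued, do not depend on $T$, and are bounded by $(r(n+1)\Lambda)^{O(s)}$. We choose $T$ from this bound as in Observation 1, which gives properties 2 and 3.

By (2), we have $F_0=\prod_jx_0^j$. At the points where $F_0=1$, (2) also gives $F_1=0$ and

$$F_2=-4\mu\sum_{j<j'}\langle u^j,u^{j'}\rangle-2\mu\sum_jq_j+2\mu\Psi=2\mu(\Phi+\Psi).$$

Property 1 now follows from Observation 1. ∎

## 4 Storing many digits in one block

We now construct blocks with $q_j\ge\|u^j\|^2$, and we control the points at which equality holds.

### 4.1 Chains

Let $t_0<\dots<t_h$ be integers. A *chain* on these values consists of binary variables $x_1,\dots,x_h$. For an integer-valued function $f$ on $\{t_0,\dots,t_h\}$, define the affine function

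$$[f](x):=f(t_0)+\sum_{i\in[h]}\big(f(t_i)-f(t_{i-1})\big)x_i .$$

The chain is *set to $t_i$* if $x$ consists of $i$ ones followed by zeros. In this case $[f](x)=f(t_i)$ for every $f$. The *value* of the chain is $v:=[t\mapsto t]$, and its *height* is $q:=[t\mapsto t^2]$.

**Lemma 1.** *We have $q(x)\ge v(x)^2$, with equality if and only if the chain is set to some $t_i$.*

*Proof.* Let $\delta_i:=t_i-t_{i-1}>0$. Then $t_i^2-t_{i-1}^2=2t_0\delta_i+\delta_i^2+2\delta_i\sum_{i'<i}\delta_{i'}$. Using $x_i^2=x_i$, we obtain

$$q(x)-v(x)^2=2\sum_{i'<i}\delta_{i'}\delta_i\,(1-x_{i'})\,x_i .$$

This is nonnegative, and it vanishes exactly when no zero precedes a one. ∎

### 4.2 Reading digits with short linear forms

Let $k,b,d\ge1$ and $M\ge2$ be integers such that the interval $[M,2M]$ contains at least $kb$ primes. By the prime number theorem, this holds if $M\ge(kb)^2$ and $M$ exceeds an absolute constant.

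Let $\Gamma$ be the disjoint union of $k$ *groups* $\Gamma_1,\dots,\Gamma_k$, each of size $b$, and let $Z:=\{0,\dots,M-1\}^\Gamma$. We call the entries of $z\in Z$ *digits*. Choose distinct primes $p_a\in[M,2M]$ for $a\in\Gamma$, and define $\tau:Z\to\mathbb Z^k$ by

$$\tau_i(z):=\sum_{a\in\Gamma_i}z_a\prod_{a'\in\Gamma_i\setminus\{a\}}p_{a'} .$$

Then $0\le\tau_i(z)\le b(2M)^b$. For $a\in\Gamma_i$, the residue of $\tau_i(z)$ modulo $p_a$ determines $z_a$. Hence $\tau$ is a bijection from $Z$ to $\tau_1(Z)\times\dots\times\tau_k(Z)$.

For $S\subseteq\Gamma$, define $\nu^S\in\mathbb Z^k$ by $\nu_i^S:=\prod_{a\in S\setminus\Gamma_i}p_a$.

**Lemma 2.** *The integer $\langle\nu^S,\tau(z)\rangle$ determines all digits $z_a$ with $a\in S$. If $|S|\le d$, it lies between $0$ and $R:=kb(2M)^{b+d}$.*

*Proof.* Let $a\in S\cap\Gamma_i$. The prime $p_a$ divides $\nu^S_{i'}$ for every $i'\ne i$. Hence

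$$\langle\nu^S,\tau(z)\rangle\equiv z_a\cdot\nu_i^S\prod_{a'\in\Gamma_i\setminus\{a\}}p_{a'}\pmod{p_a}.$$

The multiplier of $z_a$ is invertible modulo $p_a$, and $0\le z_a<p_a$. The bound follows from $\nu_i^S\le(2M)^d$. ∎

When $d$ is much smaller than $b$, this linear form has about as many bits as one coordinate of $\tau$. Nevertheless, it reads digits from $d$ different groups.

### 4.3 The block

Let $\mathcal S$ be a family of $m\ge1$ subsets of $\Gamma$, each of size at most $d$. A function $f:Z\to\mathbb Z$ is *local* if it is given as $f(z)=\sum_{S\in\mathcal S}f_S(z_S)$, where each $f_S$ is a table of integers. Set $\Delta:=km(2M)^{2d}+1$.

**Proposition 3.** *There is a block of at most $2(m+k^2)R$ binary variables, with affine maps $u$ into $\mathbb Z^k$ and $q$ into $\mathbb Z$, and with binary points $x(z)$ for $z\in Z$, such that:*

1. *$q(x)\ge\|u(x)\|^2$, with equality if and only if $x=x(z)$ for some $z\in Z$;*
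2. *$u(x(z))=\Delta\tau(z)$ for all $z\in Z$;*
3. *for every local function $f$, there is an affine function $\hat f$ with $\hat f(x(z))=f(z)$ for all $z\in Z$.*

*Proof.* Let $Y:=\sum_{S\in\mathcal S}\nu^S{\nu^S}^{\mathsf T}$. Its entries lie between $1$ and $m(2M)^{2d}$. Form the following list of directions $\nu$, with positive integer weights $\beta_\nu$:

- $\nu^S$ with weight $1$, for $S\in\mathcal S$;
- $\mathbf e_i-\mathbf e_{i'}$ with weight $Y_{ii'}$, for $i<i'$;
- $\mathbf e_i$ with weight $\Delta-\sum_{i'\in[k]}Y_{ii'}$, for $i\in[k]$.

The list may contain repetitions, and it has at most $m+k^2$ members. The directions of the second type cancel the off-diagonal entries of $Y$, and those of the third type equalize the diagonal. Thus

$$\sum_\nu\beta_\nu\,\nu\nu^{\mathsf T}=\Delta I.\tag{3}$$

We create one chain for each member $\nu$ of the list, with value $v_\nu$ and height $q_\nu$. For the member $\mathbf e_i$ of the third type, the chain is on the set $\tau_i(Z)$. All other chains are on $\{-R,\dots,R\}$. Define

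$$u:=\sum_\nu\beta_\nu v_\nu\,\nu,\qquad q:=\Delta\sum_\nu\beta_\nu q_\nu .$$

Let $x(z)$ set the chain of each $\nu$ to $\langle\nu,\tau(z)\rangle$, which is one of its values. Property 2 follows from (3).

By (3), we have $\sum_\nu\beta_\nu(v_\nu-\langle\nu,u/\Delta\rangle)^2=\sum_\nu\beta_\nu v_\nu^2-\|u\|^2/\Delta$. Hence

$$q-\|u\|^2=\Delta\sum_\nu\beta_\nu\big(q_\nu-v_\nu^2\big)+\Delta\sum_\nu\beta_\nu\big(v_\nu-\langle\nu,u/\Delta\rangle\big)^2 .$$

All terms on the right are nonnegative by Lemma 1, and they all vanish at $x(z)$. Conversely, assume that they all vanish at $x$. Then the chain of each $\nu$ is set to $\langle\nu,u/\Delta\rangle$. The chains of the third type give $u_i/\Delta\in\tau_i(Z)$ for every $i$. So $u/\Delta=\tau(z)$ for some $z$, and $x=x(z)$. This proves property 1.

By Lemma 2, for each $S\in\mathcal S$ there is a function $f'_S$ on $\{-R,\dots,R\}$ with $f'_S(\langle\nu^S,\tau(z)\rangle)=f_S(z_S)$. To evaluate it, we decode the digits by modular division, and we return $0$ if one of them is at least $M$. Property 3 holds with $\hat f:=\sum_S[f'_S]$, where $[f'_S]$ is taken on the chain of $\nu^S$. ∎

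### 4.4 Coupling the blocks

Let blocks $1,\dots,s-1$ be copies of the block in Proposition 3. Let block $s$ consist of $k$ chains on $\{-\Delta t:t=0,\dots,sb(2M)^b\}$. Let $u^s$ be the vector of their values, and let $q_s$ be the sum of their heights. Every block has fewer than

$$\bar n:=2s(m+k^2)\,kb\,(2M)^{b+d}\tag{4}$$

variables.

For $z^1,\dots,z^{s-1}\in Z$, the associated *proper point* has $x^j=x(z^j)$ for $j<s$, and it sets the chains of block $s$ to the coordinates of $-\Delta\sum_{j<s}\tau(z^j)$. From (1), Lemma 1 and Proposition 3 we obtain the following.

**Observation 2.** *We have $\Phi\le0$, with equality exactly at the proper points.*

## 5 Proofs of main results

We begin with two reductions. We call a reduction *efficient* if it produces blocks of at most $\bar n$ variables, coefficients of polynomial length, and runs in $\bar n$ times polynomial time. Here "polynomial" refers to $r$, $s$, $\log\bar n$ and the length of the input numbers. The constructions of Sections 3 and 4 meet these bounds. Indeed, once the primes and the sorted sets $\tau_i(Z)$ are listed, every coefficient is given by an explicit formula. Likewise, each constant $T$ below comes from Observation 1 and the triangle inequality, so it has polynomial length.

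**Proposition 4.** *Let $P_{l,j}$ be local functions. Maximizing $\sum_{l\in[D]}\prod_{j<s}P_{l,j}(z^j)$ over $z^1,\dots,z^{s-1}\in Z$ reduces efficiently to Problem (F-U) with $s$ blocks and $r=k+1+D$.*

*Proof.* Take the blocks of Section 4.4, and let $\Psi:=\sum_l\prod_{j<s}\hat P_{l,j}(x^j)$, with the constant $1$ as the factor of block $s$. By Observations 1 and 2, for large $T$ the maximizers of $T^2\Phi+\Psi$ are the proper points of the optimal tuples $(z^1,\dots,z^{s-1})$. The function $T^2\Phi$ has the form (1), with the maps $Tu^j$ and $T^2q_j$. Now apply Proposition 2. ∎

For $K$-SUM we need no additional products, because the sum can be placed in the low-order part of one coordinate of $u^j$.

**Proposition 5.** *Let $K:=bk(s-1)$ and $d:=2$, and let $\mathcal S$ consist of all subsets of $\Gamma$ of size one or two. Then $K$-SUM with lists of size $M$ reduces efficiently to Problem (F-U) with $s$ blocks and $r=k+1$.*

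*Proof.* Assign one list to each of the $K$ digits of $z^1,\dots,z^{s-1}$, so that a digit selects an entry of its list. Let $W_j(z^j)$ be the sum of the entries selected by $z^j$. Both $W_j$ and $\tau_1$ are sums of functions of one digit. Hence $W_j$, $\tau_1W_j$ and $W_j^2$ are local.

Take the blocks of Section 4.4. For $j<s$, define

$$u_*^j:=Tu^j+\hat W_j\,\mathbf e_1,\qquad q_j^*:=T^2q_j+2T\Delta\,\widehat{\tau_1W_j}+\widehat{W_j^2},$$

and set $u^s_*:=Tu^s$ and $q_s^*:=T^2q_s$. Let $\Phi^*$ be the function (1) for these maps. Then $\Phi^*=T^2\Phi+T\Phi_1+\Phi_2$, where $\Phi_1$ and $\Phi_2$ are integer-valued and do not depend on $T$. By Observations 1 and 2, for large $T$ every maximizer of $\Phi^*$ is a proper point.

At a proper point we have $q_j^*=\|u_*^j\|^2$ for every $j$, and $\sum_ju^j=0$. So (1) gives

$$\Phi^*=-\Big(\sum_{j<s}W_j(z^j)\Big)^2 .$$

A maximizer of $\Phi^*$ therefore selects entries with sum zero, if such entries exist. Now apply Proposition 2 with $D=0$. ∎

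### 5.1 Proof of Theorem 1

The upper bound is in Proposition 1. For the lower bound, let $k:=r-1$, fix $b\ge1$, and let $K:=b(r-1)(s-1)$. For large $M$, Proposition 5 applies with $\bar n=O(M^{b+2})$. Since $\operatorname{ex}(r,s)\ge1$, we obtain

$$\kappa\,b(r-1)(s-1)\le\sigma(K)\le(b+2)\operatorname{ex}(r,s).$$

We divide by $b+2$ and let $b$ tend to infinity. ∎

### 5.2 Proof of Theorem 2

Both problems are special cases of maximizing

$$f=\sum_{e\in[\bar m]}c_e\chi_e$$

over $\{0,1\}^N$, where each $\chi_e$ is a conjunction of literals, $\bar m=O(N^{1+\alpha})$, and the integers $c_e$ are polynomially bounded. For Max-SAT, $\chi_e$ states that clause $e$ is violated, and $c_e=-1$.

Let $\ell:=\lceil\log N\rceil$ and $w:=\ell^2$. We first shorten the conjunctions, using Schuler's branching [15].

**Claim 1.** *The maximization of $f$ reduces to $2^{o(N)}$ problems of the same form in which every conjunction has at most $w$ literals.*

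*Proof.* We may assume that the literals of each conjunction are on distinct variables. Suppose that $\chi_e$ has more than $w$ literals, and let $\chi'$ be the conjunction of $w$ of them. We create two branches. In the first, we fix $w$ variables so that $\chi'=1$, and we simplify. In the second, we replace $c_e\chi_e$ with $-|c_e|\chi'$.

The replacement does not increase the objective value at any point, and it preserves the value where $\chi'=0$. So the maximum is the larger of the maxima in the two branches. We recurse on both.

On a path from the root, the first branch is taken at most $\lfloor N/w\rfloor$ times, and the second at most $\bar m$ times. The number of leaves is therefore at most $\binom{\bar m+\lfloor N/w\rfloor}{\lfloor N/w\rfloor}=2^{O(N/\ell)}$. ∎

We now consider one leaf, keeping the fixed variables as dummy variables. Choose a rational $\theta$ with $2\alpha<\theta<1/C$, and set

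$$k:=\lceil N^\theta\rceil,\qquad M:=2^{2\ell},\qquad b:=\Big\lceil\frac N{2\ell k(s-1)}\Big\rceil,\qquad d:=2w .$$

For large $N$ we have $kb\le N$ and $M\ge N^2$, so there are enough primes in $[M,2M]$. A digit holds $2\ell$ bits. After adding dummy variables, we can identify the binary points with tuples $(z^1,\dots,z^{s-1})\in Z^{s-1}$. Each term factors as $c_e\chi_e=\prod_{j<s}f_{e,j}(z^j)$, where $f_{e,j}$ depends on at most $w$ digits and has polynomially bounded integer values.

There are too many terms to apply Proposition 4 directly. We pack them by the Chinese remainder method of Williams [17] and Chen [1]. Let $H:=\lceil N/\ell^2\rceil$ and $D:=\lceil\bar m/H\rceil$.

**Claim 2.** *There is a function $G=\sum_{l\in[D]}\prod_{j<s}P_{l,j}(z^j)$ whose value determines the value of $f$, and which is bounded in absolute value by a number $B=2^{o(N)}$. Each $P_{l,j}$ is an integer combination of the $f_{e,j}$. These combinations and $B$ can be computed in polynomial time.*

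*Proof.* Add zero terms, and index the terms by pairs $(l,h)\in[D]\times[H]$. Let $\pi_1,\dots,\pi_H$ be the first $H$ primes larger than $2\sum_e|c_e|$. They are polynomially bounded, so their product is $\Pi=2^{O(N/\ell)}$. Let $\xi_h\in\{0,\dots,\Pi-1\}$ be congruent to $1$ modulo $\pi_h$, and to $0$ modulo the other primes. Define $P_{l,j}:=\sum_h\xi_hf_{(l,h),j}$. Then

$$G\equiv\sum_{l\in[D]}c_{(l,h)}\chi_{(l,h)}\pmod{\pi_h}\qquad\forall h\in[H].$$

The right-hand side is smaller than $\pi_h/2$ in absolute value, so it is determined by $G$. Summing over $h$ gives $f$. Finally, $|G|\le N^{O(1)}\Pi^{s-1}=2^{O(N/\ell)}$, because $s$ is fixed. ∎

For each integer $g$ with $|g|\le B$, we find a maximizer of $-(G-g)^2$. Among these points, we return one with the largest value of $f$. This is correct: if $g$ is the value of $G$ at a maximizer of $f$, then the point found satisfies $G=g$, and so it maximizes $f$ by Claim 2.

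It remains to bound the running time. The function $-(G-g)^2$ is a sum of $(D+1)^2$ products over the blocks. Each factor is a sum of polynomially many functions of at most $d$ digits. Hence all factors are local for a family $\mathcal S$ of size $N^{O(1)}$, and their tables can be written in time $2^{o(N)}$.

We apply Proposition 4. Since $(D+1)^2=O(N^{2\alpha}\ell^4)=o(k)$, we have $r=(1+o(1))k$. Since $d=o(b)$, formula (4) gives

$$\log\bar n=(b+d)(2\ell+1)+O(\ell)=(1+o(1))\frac N{k(s-1)} .$$

Therefore $\bar n^{\,r(s-1)}=2^{(1+o(1))N}$. Moreover, $r^C=o(N)$, $\bar n=2^{o(N)}$, and the coefficients have $N^{O(1)}$ bits. Each call to the assumed algorithm thus takes time $2^{(1-\varepsilon+o(1))N}$. There are $2^{o(N)}$ calls over all leaves and all values of $g$. ∎

### 5.3 Proof of Theorem 3

Let $k:=r-1$ and $M:=\lfloor n/k\rfloor$. For $2\le j\le s$, let block $j$ consist of $k$ chains on $\{tM^{j-2}:t=0,\dots,M-1\}$. Let $u^j$ be the vector of their values, and let $q_j$ be the sum of their heights.

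For a vector $y\in\{0,\dots,M^{s-1}-1\}^k$, let block $1$ have no variables, and set $u^1:=-y$ and $q_1:=\|y\|^2$. By (1) and Lemma 1, we have $\Phi\le0$. Equality holds if and only if every chain is set to one of its values and $\sum_{j\ge2}u^j=y$. By the uniqueness of expansions in base $M$, this happens at exactly one point $x_y$. The $V$ choices of $y$ give distinct points $x_y$.

Apply Proposition 2 with $D=0$, using the bound $\Lambda=kM^{2s}$ for every $y$. The first block now has one variable. The other blocks have $k(M-1)+1\le n$ variables, and their coefficients do not depend on $y$. The instance for $y$ has a unique optimal solution, namely $x_y$ with all extra variables equal to $1$. This proves part 2.

With $x_0^1=1$, the objective function is a linear function of the point $\big(\prod_{j\ge2}\langle c^{i,j},x^j\rangle\big)_{i\in[r]}$. Since the optimal solution is unique, its image is a vertex of the convex hull, and no other binary point has the same image. This proves part 1. Padding the blocks to $n$ variables with zero coefficients preserves both parts. ∎

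### 5.4 Proof of Theorem 4

Fix $b\ge1$, and let $K:=b\rho\binom s2$. Consider an instance of $K$-SUM with $M$ large. Give each pair $\{j,j'\}$ its own $\rho$ groups of $b$ digits, and give each of the $K$ digits its own list and its own prime in $[M,2M]$. Let $\tau^{jj'}=\tau^{j'j}\in\mathbb Z^\rho$ be the encoding of the digits of the pair.

Let block $j$ be the block of Proposition 3 for the $k=\rho(s-1)$ groups of the pairs that contain $j$, with $d$ and $\mathcal S$ as in Proposition 5. Every digit is thus stored in two blocks, and $\Delta$ is the same for all blocks. Denote by $u^{j\to j'}$ the $\rho$ coordinates of $u^j$ that belong to the pair $\{j,j'\}$. Let $W_j$ be the sum of the entries selected by the digits of the pairs $\{j,j'\}$ with $j<j'$.

Set $\epsilon_{jj'}:=1$ if $j<j'$, and $\epsilon_{jj'}:=-1$ otherwise. Define

$$u_*^{j\to j'}:=Tu^{j\to j'}+\epsilon_{jj'}\hat W_j\,\mathbf e_1,\qquad f_j:=2\Delta W_j\sum_{j'\ne j}\epsilon_{jj'}\tau_1^{jj'} .$$

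The function $f_j$ is local in block $j$. Consider the objective function

$$2\sum_{j<j'}\big\langle u_*^{j\to j'},u_*^{j'\to j}\big\rangle-\sum_j\Big(T^2q_j+T\hat f_j+\widehat{W_j^2}\Big).$$

Up to an additive constant, it defines an instance of Problem (Q) of the required form. The coefficient of $T^2$ is

$$-\sum_j\big(q_j-\|u^j\|^2\big)-\sum_{j<j'}\big\|u^{j\to j'}-u^{j'\to j}\big\|^2 .$$

This is at most zero. It vanishes exactly when every block is of the form $x(z)$ and the two copies of each digit agree. At these points the coefficient of $T$ is

$$2\Delta\sum_{j<j'}\tau_1^{jj'}(W_j-W_{j'})-\sum_jf_j=0,$$

and the constant coefficient is $-2\sum_{j<j'}W_jW_{j'}-\sum_jW_j^2=-\big(\sum_jW_j\big)^2$.

By Observation 1, for large $T$ an optimal solution decides the instance of $K$-SUM. The blocks have $O(M^{b+2})$ variables. So the exponent is at least $\kappa K/(b+2)$, and we let $b$ tend to infinity. ∎

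### 5.5 Corollaries

#### 5.5.1 Rank-1 Boolean tensor factorization

*Proof of Corollary 1.* Let $F$ be the objective function of an instance of Problem (F-U), and let $A:=n^s\sum_ic^{i,1}\otimes\dots\otimes c^{i,s}$. For $X=x^1\otimes\dots\otimes x^s$, we have

$$\|A-X\|^2=\|A\|^2-2n^sF(x)+\|X\|^2 .$$

Since $F$ is integer-valued and $0\le\|X\|^2\le n^s$, every minimizer maximizes $F$. So the exponent is at least $\operatorname{ex}(r,s)$.

Conversely, $\|X\|^2=\prod_j\langle\mathbf 1,x^j\rangle$ is a single product. Hence the exponent is at most $\operatorname{ex}(r+1,s)$, as in [5]. Both bounds now follow from Theorem 1. ∎

#### 5.5.2 The Satisfiability Hypothesis

The *Satisfiability Hypothesis* [16, 12] states that, for every $\delta>0$, CNF formulas of length $N$ cannot be decided in time $O(2^{N^{1-\delta}})$. It is already enough to exclude an algorithm with running time $n^{O(r+s)}\operatorname{poly}(L)$.

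**Corollary 2.** *Assume the Satisfiability Hypothesis, and fix $C\ge1$ and $\varepsilon\in(0,1)$. No algorithm solves all instances of Problem (F-U) with $r=s$ in time $2^{O(r^C)}n^{O((rs)^{1-\varepsilon})}\operatorname{poly}(n,L)$.*

*Proof.* The textbook reductions turn a formula into an instance of Subset Sum with $N$ numbers of $O(N)$ bits, where $N$ is linear in the length of the formula. Choose a rational $\theta\in(0,1/2)$ with $C\theta<1$. Set $r=s:=\lceil N^\theta\rceil$, $\ell:=\lceil\log N\rceil$, $M:=2^{2\ell}$ and $b:=\lceil N/(2\ell(r-1)^2)\rceil$.

After padding with zeros, split the numbers into $b(r-1)^2$ sets of size $2\ell$. List the subset sums of each set, and subtract the target from the entries of the first list. Proposition 5 gives an instance of Problem (F-U) with $\log\bar n=O(N^{1-2\theta})$. The assumed algorithm solves it in time $2^{O(N^{C\theta}+N^{1-2\theta\varepsilon})}$, which contradicts the hypothesis. ∎

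#### 5.5.3 The leading constant for fixed $r$

In Theorem 2, the number $r$ grows with the instance. For fixed $r$, we can relate the leading constant to the problem without a partition of the variables:

$$\max\ \sum_{i\in[\rho]}\prod_{h\in[d]}a_{i,h}(y)\qquad\text{s.t.}\quad y\in\{0,1\}^N,\tag{U}$$

where the $a_{i,h}$ are affine. This problem is NP-hard already for $\rho=d=2$ (see [10, 5]). We know of no exponential improvement on exhaustive search whose rate is independent of $\rho$ and $d$.

**Corollary 3.** *Suppose that, for some $s\ge2$ and $\varepsilon\in(0,1)$, we have $\operatorname{ex}(r,s)<(1-\varepsilon)r(s-1)$ for infinitely many $r$. Then, for all fixed $\rho$ and $d$, Problem (U) can be solved in time $O(2^{(1-\varepsilon/2)N})\operatorname{poly}(L)$.*

*Proof.* Let $D:=\rho(s-1)^d$. Fix one of the given values of $r$, so large that $k:=r-1-D$ is positive and $(1-\varepsilon)r/k<1-\varepsilon/2$. With this $k$, define $M$ and $b$ as in Section 5.2, and identify $y$ with $(z^1,\dots,z^{s-1})$.

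Each $a_{i,h}$ is a sum of $s-1$ affine functions, one in the bits of each $z^j$. Expanding gives $D$ products over the blocks, and each factor is a polynomial of degree at most $d$ in the bits of one block. These factors are local for the family of all sets of at most $d$ digits. Proposition 4 gives an instance with $r$ products and $\log\bar n=(1+o(1))N/(k(s-1))$. The bound follows from the choice of $r$. ∎

## 6 Comparison with known hardness results

Proposition 1 of [5] shows that factorized binary polynomial optimization is strongly NP-hard with two blocks and $n+2$ products. It gives no information on the exponent when the number of products is fixed.

To our knowledge, the closest results concern zonotopes. Froese, Grillo, Hertrich and Stargalla [8] proved that zonotope non-containment is W[1]-hard with respect to the dimension. The same was then shown for maximizing the Euclidean norm over a zonotope, in several independent works, including [4, 6] (see the account in [8]). By the Cauchy–Schwarz inequality,

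$$\max_{x\in\{0,1\}^n}\|Ax\|^2=\max_{x,y\in\{0,1\}^n}\langle Ax,Ay\rangle,$$

so norm maximization is a case of Problem (F-U) with $s=2$. The reduction in [4] starts from a clique problem and has dimension linear in the clique size. It therefore gives $\operatorname{ex}(r,2)=\Omega(r)$ if the exponent of $K$-Clique is $\Omega(K)$.

These bounds involve a single parameter and do not determine the leading constant. Theorem 1 gives the product $(r-1)(s-1)$ for every pair $r,s$, with one constant. Theorem 2 gives the leading constant for every fixed $s$, under its assumption.

**Techniques.** We have borrowed three ideas. The cancellation in Proposition 2 follows Coppersmith and Winograd [2]. We keep the leading term instead of cancelling it, and we use it to fix the extra variables. Claim 1 adapts Schuler's width reduction [15]. Claim 2, followed by enumerating values and squaring, adapts the dimension reduction of Williams [17] and Chen [1] for maximum inner product, which Saha, Xu and Ye [14] have since strengthened.

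Those dimension reductions work with explicit lists of points. A block that only encodes a list of $n$ points contributes at most $1$ to the exponent. Proposition 3 is the step that lets a block contribute almost $r-1$.

**Assumptions.** The new satisfiability algorithms are subexponential for fixed clause width, and they take time $2^{O(\Lambda/\sqrt{\log\Lambda})}$ on formulas of length $\Lambda$ [9, 12]. The latter bound gives no saving for $N^{1+\alpha}$ clauses. The hypothesis that CNF-SAT of unbounded width has no $(2-\varepsilon)^N$ algorithm [3] remains open [12].

To read Theorem 2 as a lower bound, one needs such hardness, for CNF-SAT or for Max-SAT, already with $N^{1+\alpha}$ clauses. We have not derived the leading constant from the hypothesis with arbitrarily many clauses. Our hard instances also use large coefficients, so they do not address coefficients bounded by a constant, or Boolean input tensors.
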